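\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\test}{\mathcal{E}_{\mathsf{test}}}
\newcommand{\train}{\mathcal{E}_{\mathsf{train}}}
\newcommand{\ideal}{\mathcal{E}^*}

\begin{document}
\title{The sharp price of interpolating noise with arbitrary features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear model that fits noisy data exactly pays for it in test error.
We determine the least possible price over all feature families.
With $n$ samples, $d\ge n$ features and Gaussian noise of variance $\sigma^2$, the probability that any interpolator has excess error below $(1-\epsilon)\sigma^2 n/(d-n+1)$ is at most $\exp\big(-\frac{\epsilon^2 n(d-n+1)}{4(d+1)}\big)$.
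The features need only have finite second moments, and the model may be misspecified.
Our bound on the entire lower tail is attained by Gaussian features up to a logarithmic factor in the probability, for all $n\le d$.
For general noise, we show that the Gaussian trade-off between training and test error is a lower bound for every feature family.
Finally, we characterize the families for which almost all of the data can be interpolated harmlessly.
\end{abstract}

\section{Introduction}

A regression model with $d$ parameters can usually fit $n\le d$ noisy observations exactly, and such a fit sometimes predicts well~\cite{bllt,hmrt}.
Muthukumar, Vodrahalli, Subramanian and Sahai~\cite{mvss} asked what an exact fit must cost.
Their main result identifies the \emph{ideal interpolator}, the best exact fit available to an oracle that knows the signal.
With high probability, its excess mean-squared error (MSE) is at least of order $\sigma^2n/d$ if the whitened features are sub-Gaussian, and at least of order $\sigma^2n/(d\ln n)$ if their norm is at most $\sqrt d$.

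These bounds pass through the largest singular value of the data matrix.
They therefore need tail assumptions, weaken as the tails get heavier, and miss the peak at $d=n$.
This matters because features are chosen by the user, and lifted or learned features are dependent and often heavy-tailed.
\textbf{Can some choice of features make interpolation substantially cheaper than it is for Gaussian features, even on a small fraction of training sets?}

We show that the answer is no.
\begin{enumerate}
\item We bound the whole lower tail of the ideal MSE for every feature family (Theorem~\ref{thm:main}, Corollary~\ref{cor:price}). If Gaussian features reach an error level below $\sigma^2n/(d-n+1)$ with probability $\delta$, no features reach it with probability above $20\,\delta\ln(e/\delta)$. This removes the tail assumptions and the factor $\ln n$ from~\cite{mvss}, and gives the optimal constant and the optimal exponent.
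\item We extend the converse to approximate fits and non-Gaussian noise, with an asymptotically sharp trade-off curve (Theorem~\ref{thm:tradeoff}, Corollary~\ref{cor:noise}).
\item We give necessary and sufficient conditions for harmless interpolation of all but $o(n)$ points, and for attaining the price $\sigma^2n/d$ (Theorem~\ref{thm:harmless}).
\end{enumerate}

\subsection{Related work}

\subsubsection{Distribution-free bounds in expectation}

The closest results are due to Holzm\"uller~\cite{holz} and to Ghosh and Belkin~\cite{gb}.
Assuming only second moments and full rank, Holzm\"uller showed that the \emph{expected} price of interpolation is at least $\sigma^2n/(d-n+1)$.
Mourtada~\cite{mourtada} had proved an underparameterized counterpart.
Ghosh and Belkin showed that training MSE at most $\tau\sigma^2$, with $\tau<1$, forces expected excess MSE at least $\sigma^2\frac nd(1-\sqrt\tau)^2$, and noted that this is loose near $d=n$.
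Theorem~\ref{thm:tradeoff} contains both of these bounds.

A lower bound on the mean does not describe a typical training set, because the mean may come from rare ill-conditioned samples.
Even for Gaussian features it is infinite when $d\le n+1$.
We are not aware of an earlier distribution-free converse with the sharp constant that holds with high probability.

\subsubsection{Sharp results for special designs}

Ghosh and Belkin also analyze the optimal trade-off when the spectrum is \emph{assumed} to follow the Marchenko--Pastur law.
For Gaussian features, the same curve arises from the optimistic rates of Zhou, Koehler, Sutherland and Srebro~\cite{zkss}, which rest on Gordon's inequality.
Zhu and Lu~\cite{zl} study large deviations of the noise-averaged risk.
They treat its heavy right tail for regular iid entries, and its left tail for Gaussian entries.

\subsubsection{Ideas we build on}

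Applying Jensen's inequality to leave-one-out distances comes from~\cite{holz}, and reducing approximate fits to a ridge problem comes from~\cite{gb}.
Laguerre polynomials appear as expected characteristic polynomials of isotropic samples in~\cite{mss}.
Section~\ref{sec:harmless} uses the implicit regularization of determinantal sampling~\cite{mdk,sfs}.
The main new ingredients are an inequality for the expected \emph{ratio} of two determinants (Lemma~\ref{lem:ratio}) and a one-sided Marchenko--Pastur bound with an exponential tail (Lemma~\ref{lem:trace}).

\section{Problem Setting}

Let $(X_i,Y_i)_{i=1}^n$ be iid copies of $(X,Y)$, with $\EE Y^2<\infty$.
A \emph{feature family} is a map $a(X)\in\mathbb R^d$ for which $\Sigma=\EE[a(X)a(X)^\top]$ is finite and invertible.
(If $\Sigma$ is singular, one deletes redundant features.)
Let $\alpha^*$ minimize $\EE(Y-\langle a(X),\alpha\rangle)^2$, and put
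\[
b_i=\Sigma^{-1/2}a(X_i),\qquad W_i=Y_i-\langle a(X_i),\alpha^*\rangle .
\]
Thus $\EE[b_ib_i^\top]=I_d$.
Let $B$ have rows $b_i^\top$, let $G=BB^\top$, and let $W=(W_i)_{i\le n}$.
For $J\subseteq[n]$, we write $G_J$ for the principal submatrix indexed by $J$, with $\det G_\emptyset=1$.
The symbol $\EE_W$ denotes expectation given $X_1,\dots,X_n$.

\begin{definition}
For $\alpha\in\mathbb R^d$, put $\Delta=\Sigma^{1/2}(\alpha-\alpha^*)$.
Its \textbf{test MSE}, in excess of that of $\alpha^*$, and its \textbf{training MSE} are
\[
\test(\alpha)=\|\Delta\|_2^2,\qquad \train(\alpha)=\tfrac1n\|B\Delta-W\|_2^2 .
\]
The \textbf{ideal MSE} is $\ideal=\inf\{\test(\alpha):\train(\alpha)=0\}$, with $\inf\emptyset=\infty$.
\end{definition}

Theorem 1 of~\cite{mvss}, which is the minimum-norm formula for $B\Delta=W$, states that
\begin{equation}\label{eq:ideal}
\ideal=W^\top G^{-1}W\qquad\text{when $G$ is invertible.}
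\end{equation}
We do not assume that $G$ is invertible.
Our assumptions concern only the noise, and each implies the one before it.

\begin{assumption}\label{as:var}
$\operatorname{Var}(Y\mid X)\ge\sigma^2>0$ almost surely.
\end{assumption}
\begin{assumption}\label{as:fourth}
Assumption~\ref{as:var} holds, and $\EE[(Y-\EE[Y\mid X])^4\mid X]\le\kappa\sigma^4$ almost surely.
\end{assumption}
\begin{assumption}\label{as:gauss}
$Y=f(X)+\sigma Z$ with $\sigma>0$, where $Z\sim\mathcal N(0,1)$ is independent of $X$.
\end{assumption}

The model is \emph{well specified} if Assumption~\ref{as:gauss} holds with $f=\langle a,\alpha^*\rangle$.
\emph{Gaussian features} means $a(X)\sim\mathcal N(0,\Sigma)$.
Throughout,
\[
m:=d-n+1,\qquad r:=\frac{nm}{d+1}.
\]
Note that $n+m=d+1$, and that $r\ge\frac12\min(n,m)$ when $d\ge n$.

\section{The price of interpolation for arbitrary features}

For $d\ge n$ and $0<t\le n/m$, define
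\begin{equation}\label{eq:rate}
\Lambda(t):=\frac12\int_t^{n/m}\frac{n-mu}{u(1+u)}\,du
=\frac n2\ln\frac{n}{mt}-\frac{d+1}{2}\ln\frac{d+1}{m(1+t)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le n\le d$ and $0<t\le n/m$.
\begin{enumerate}
\item Under Assumption~\ref{as:gauss}, every feature family satisfies
\[
\Pr[\ideal\le t\sigma^2]\le e^{-\Lambda(t)} .
\]
\item In the well-specified model, Gaussian features satisfy
\[
\Pr[\ideal\le t\sigma^2]\ge\frac{e^{-\Lambda(t)}}{20\,(1+\Lambda(t))}.
\]
\end{enumerate}
\end{theorem}

Let $\delta$ be the probability in part 2.
Part 1 gives $\Lambda(t)\le\ln(1/\delta)$, and part 2 then gives $e^{-\Lambda(t)}\le20\,\delta\ln(e/\delta)$.
This is the comparison announced in the introduction.

\subsection{Converse: The optimal constant and the interpolation peak}

\begin{corollary}\label{cor:price}
Under Assumption~\ref{as:gauss}, the following hold for every feature family with $d\ge n$.
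\begin{enumerate}
\item For $0<\epsilon<1$, with probability at least $1-e^{-\epsilon^2r/4}$,
\[
\ideal\ge(1-\epsilon)\,\frac{\sigma^2n}{d-n+1}.
\]
\item For $u>0$, with probability at least $1-e^{-u}$,
\[
\sigma^2+\ideal\ge\frac{\sigma^2(d+1)}{m+2\sqrt{mu}+2u}.
\]
\end{enumerate}
\end{corollary}

Since $\Lambda((1-\epsilon)n/m)=(1+O(\epsilon))\epsilon^2r/4$ as $\epsilon\to0$, the constant $1/4$ cannot be increased.
Three cases show what is gained over~\cite[Corollary 1]{mvss}.
\begin{enumerate}
\item If $d=\gamma n$ with $\gamma>1$ fixed, the price is at least $(1-o(1))\sigma^2/(\gamma-1)$. The earlier bound for bounded features tends to zero here, so it did not exclude consistent interpolation.
\item If $d=n$, the price is at least of order $n\sigma^2$ at any fixed confidence level. The earlier bounds are at most of order $\sigma^2$.
\item If the features are selected, using the data, from $M$ fixed families of dimension $d$, part 1 holds with probability at least $1-Me^{-\epsilon^2r/4}$. Selection among $e^{o(r)}$ families therefore leaves the bound intact.
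\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:price}}

We work with the Laplace transform of $\ideal$.
For $Z\sim\mathcal N(0,1)$, $c\in\mathbb R$ and $\theta>0$,
\[
\EE e^{-\theta(Z+c)^2/2}=(1+\theta)^{-1/2}e^{-\theta c^2/(2+2\theta)}\le(1+\theta)^{-1/2}.
\]
Given the covariates, $W$ is Gaussian with some mean and covariance $\sigma^2I_n$.
Diagonalizing $G$ in~\eqref{eq:ideal} thus gives, for $s>0$,
\begin{equation}\label{eq:laplace}
\EE_W\,e^{-s\ideal/(2\sigma^2)}\le\left(\frac{\det G}{\det(G+sI)}\right)^{1/2}.
\end{equation}
This also holds for singular $G$, since $W$ then almost surely lies outside the range of $B$, and $\ideal=\infty$.

Write $(m)_k=m(m+1)\cdots(m+k-1)$, and define
\[
F(s):=\sum_{k=0}^n\binom nk\frac{s^k}{(m)_k}.
\]
The next lemma is the only step of the converse that involves the law of the features.

\begin{lemma}\label{lem:ratio}
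Let $b_1,\dots,b_n\in\mathbb R^d$ be independent, with $\EE[b_ib_i^\top]=I_d$ and $n\le d$.
For all $s>0$,
\[
\EE\,\frac{\det G}{\det(G+sI)}\le\frac1{F(s)} .
\]
\end{lemma}

\begin{proof}
Fix $K=\{i_1,\dots,i_k\}\subseteq[n]$.
List the vectors indexed by $K^c$ first, followed by $b_{i_1},\dots,b_{i_k}$.
Let $D_j$ be the squared distance from $b_{i_j}$ to the span of its predecessors if these are linearly independent, and let $D_j=0$ otherwise.
A fixed orthogonal projection $P$ satisfies $\EE\|Pb_i\|_2^2=\operatorname{rank}P$.
Given the predecessors, the mean of $D_j$ is therefore at most $d-(n-k+j-1)=m+k-j$.
Successive conditioning shows that $V_K:=D_1\cdots D_k$ satisfies
\begin{equation}\label{eq:VK}
\EE V_K\le(m)_k .
\end{equation}

Suppose that $G$ is invertible.
Gram--Schmidt orthogonalization gives $V_K=\det G/\det G_{K^c}$, so the expansion in principal minors reads
\[
\frac{\det(G+sI)}{\det G}=\sum_{K\subseteq[n]}\frac{s^{|K|}}{V_K}.
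\]
By the Cauchy--Schwarz inequality,
\[
F(s)^2=\Big(\sum_K\frac{s^{|K|}}{(m)_{|K|}}\Big)^2\le\Big(\sum_K\frac{s^{|K|}}{V_K}\Big)\Big(\sum_K\frac{s^{|K|}V_K}{(m)_{|K|}^2}\Big).
\]
Hence
\[
\frac{\det G}{\det(G+sI)}\le\frac1{F(s)^2}\sum_K\frac{s^{|K|}V_K}{(m)_{|K|}^2}.
\]
The last inequality is trivially true for singular $G$.
By~\eqref{eq:VK}, the sum on its right has mean at most $F(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We may assume that $t<n/m$.
Markov's inequality, \eqref{eq:laplace}, Jensen's inequality and Lemma~\ref{lem:ratio} give
\begin{equation}\label{eq:chernoff}
\Pr[\ideal\le t\sigma^2]\le e^{st/2}F(s)^{-1/2}.
\end{equation}
The coefficients $c_k$ of $F$ satisfy $(k+1)(k+m)c_{k+1}=(n-k)c_k$, so
\[
sF''+(m+s)F'=nF .
\]
Moreover, $F(s)$ is a constant multiple of the Laguerre polynomial $L_n^{(m-1)}(-s)$, so all its zeros are real and negative~\cite{szego}.
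Thus $\ln F$ is concave on $[0,\infty)$.
With $h=F'/F>0$, this says that $F''/F\le h^2$, and so
\[
sh^2+(m+s)h\ge n .
\]
It follows that $h(s)\ge g(s)$, where $g(s)$ is the positive root of $sg^2+(m+s)g=n$.
The function $g$ decreases from $n/m$ to $0$, and its inverse is $s(u)=\frac{n-mu}{u(1+u)}$.
Taking $s=s(t)$ and using $F(0)=1$,
\[
\ln F(s)-st\ge\int_0^{s(t)}(g(x)-t)\,dx=\int_t^{n/m}s(u)\,du=2\Lambda(t).
\]
Substituting into~\eqref{eq:chernoff} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
By rotation invariance, $\ideal$ has the law of $\|W\|_2^2\,(G^{-1})_{11}$.
Also, $1/(G^{-1})_{11}$ is the squared distance from $b_1$ to the span of the other rows.
Hence $\ideal/\sigma^2$ is distributed as a ratio $\chi^2_n/\chi^2_m$ of independent variables, which is Hotelling's classical law~\cite{hotelling}.
With $p=n/(d+1)$, its density is
\[
\frac{u^{n/2-1}(1+u)^{-(d+1)/2}}{\mathrm{Beta}(n/2,m/2)}=\frac Au\,e^{-\Lambda(u)},
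\qquad A:=\frac{p^{n/2}(1-p)^{m/2}}{\mathrm{Beta}(n/2,m/2)} .
\]
Stirling's bounds $1\le\Gamma(x)/(\sqrt{2\pi}\,x^{x-1/2}e^{-x})\le e^{1/(12x)}$ give $A\ge e^{-1/3}\sqrt{r/(4\pi)}\ge\sqrt r/5$.

For $u<n/m$, put $x=u/(1+u)$ and $v=-u\Lambda'(u)=\frac{d+1}2(p-x)$.
For $w\in[x,p]$ we have $w(1-w)\le p(1-p)+(p-x)$.
Since $r=(d+1)p(1-p)$,
\[
\Lambda(u)=\frac{d+1}2\int_x^p\frac{p-w}{w(1-w)}\,dw\ge\frac{v^2}{r+2v}.
\]
Solving for $v$ and using $r\ge1/2$ gives $v\le2\Lambda+\sqrt{r\Lambda}\le\sqrt r\,(2\sqrt2\,\Lambda+\sqrt\Lambda)$.
Now change variables to $y=\Lambda(u)$:
\[
\Pr[\ideal\le t\sigma^2]=A\int_{\Lambda(t)}^\infty\frac{e^{-y}}v\,dy
\ge\frac15\int_{\Lambda(t)}^\infty\frac{e^{-y}\,dy}{2\sqrt2\,y+\sqrt y}
\ge\frac{e^{-\Lambda(t)}}{5(2\sqrt2+1)(1+\Lambda(t))}.
\]
The last step uses Jensen's inequality for the convex function $1/(2\sqrt2\,y+\sqrt y)$.
Finally, $5(2\sqrt2+1)<20$.
\end{proof}

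\begin{proof}[Proof of Corollary~\ref{cor:price}]
In~\eqref{eq:rate} we have $u(1+u)\le n(d+1)/m^2$.
This gives $\Lambda((1-\epsilon)n/m)\ge\epsilon^2r/4$, proving part 1.

For part 2, put $c=\sqrt{u/m}$ and $z=1+2c+2c^2\le e^{2c}$, and define $t$ by $1+t=(d+1)/(mz)$.
The claim is trivial if $t\le0$.
Otherwise, the inequality $\ln x\ge1-1/x$ yields
\[
2\Lambda(t)=n\ln\frac n{mtz}-m\ln z\ge n-mtz-m\ln z=m(z-1-\ln z)\ge2u .\qedhere
\]
\end{proof}

\section{Fitting below the noise level}

Training is usually stopped before the fit is exact, and noise need not be Gaussian.
In this section $n,d\ge1$ are arbitrary, so $m$ may be zero or negative.
For $0\le\tau<1$ with $(n-1)(1-\tau)<d$, define
\[
T(\tau):=\frac{n(1-\tau)^2}{\big(\sqrt{d\tau}+\sqrt{d-(n-1)(1-\tau)}\big)^2}.
\]

\begin{theorem}\label{thm:tradeoff}
Let $\tau$ be as above. Parts 1 and 2 hold for every feature family.
\begin{enumerate}
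\item Under Assumption~\ref{as:var}, every estimator with $\EE\,\train(\widehat\alpha)\le\tau\sigma^2$ has $\EE\,\test(\widehat\alpha)\ge\sigma^2T(\tau)$.
\item Under Assumption~\ref{as:fourth}, for $0<\epsilon<1$, with probability at least $1-3e^{-\epsilon^2n\tau/(128\kappa)}$, every $\alpha$ with $\train(\alpha)\le(1-\epsilon)\tau\sigma^2$ has $\test(\alpha)\ge(1-\epsilon)\sigma^2T(\tau)$.
\item Consider Gaussian features in the well-specified model. Let $n\to\infty$ and $d/n\to\gamma\in(0,\infty)$, and fix $\tau\in(0,1)$ with $1-\tau<\gamma$. Then, in probability,
\[
\frac{\inf\{\test(\alpha):\train(\alpha)\le\tau\sigma^2\}}{\sigma^2T(\tau)}\to1 .
\]
\end{enumerate}
\end{theorem}

The value $T(0)=n/(d-n+1)$ is the bound of~\cite{holz}, and $T(\tau)$ is always at least the bound $\frac nd(1-\sqrt\tau)^2$ of~\cite{gb}.
The improvement can be an arbitrarily large factor: for $d=n\to\infty$, $T(\tau)$ tends to $(1-\tau)^2/(4\tau)$, while the earlier bound stays below $1$.
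Part 3 is essentially known~\cite{gb,zkss}.
We include it to show that the curve in parts 1 and 2 is sharp.

The same proof gives the sharp price of exact interpolation for non-Gaussian noise.

\begin{corollary}\label{cor:noise}
Let Assumption~\ref{as:fourth} hold, with $d\ge n$ and $0<\epsilon<1$.
For every feature family, with probability at least $1-3e^{-\epsilon^3r/(256\kappa)}$,
\[
\ideal\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\sigma^2n}{d-n+1}.
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:noise}}

For $\lambda>0$, put $H=\lambda(G+\lambda I)^{-1}$ and $N=\tr H$, so that $0\prec H\preceq I$.
Minimizing a quadratic in $\Delta$ gives
\begin{equation}\label{eq:ridge}
\min_\alpha\,\{n\,\train(\alpha)+\lambda\,\test(\alpha)\}=W^\top HW .
\end{equation}
We first bound $N$ from below, and then compare $W^\top HW$ with $\sigma^2N$.

For $K\subseteq[n]$, let $R_K=\lambda\big(\lambda I+\sum_{i\notin K}b_ib_i^\top\big)^{-1}$.
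These matrices increase with $K$ and satisfy $0\prec R_K\preceq I$.
We also have
\begin{equation}\label{eq:schur}
H_{ii}=\frac{\lambda}{\lambda+b_i^\top R_{\{i\}}b_i},\qquad
\tr R_\emptyset=d-n+N,\qquad \tr R_K\le\tr R_\emptyset+|K| .
\end{equation}
The first relation is the Schur complement formula.
The second holds because $BB^\top$ and $B^\top B$ have the same nonzero eigenvalues.
The third holds because $R_K-R_\emptyset\preceq I$ has rank at most $|K|$.

Given $y>0$ with $d+my>0$, we choose
\begin{equation}\label{eq:param}
\nu=\frac1{1+y},\qquad\lambda=\frac{d+my}{y(1+y)},\qquad\text{so that}\qquad
\frac\lambda\nu=\lambda+d-(n-1)(1-\nu).
\end{equation}

\begin{lemma}\label{lem:trace}
With the choice~\eqref{eq:param}, every feature family satisfies $\EE N\ge n\nu$ and, for $0<\delta<1$,
\[
\Pr[N\le(1-\delta)n\nu]\le e^{\delta-\delta^2n\nu}.
\]
\end{lemma}

\begin{proof}
Let $\bar\nu=\EE N/n$, which equals $\EE H_{ii}$ for each $i$.
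Applying~\eqref{eq:schur} to the first $n-1$ samples,
\[
\tr R_{\{n\}}=d-(n-1)+\sum_{i<n}\frac{\lambda}{\lambda+b_i^\top R_{\{i,n\}}b_i}\le d-(n-1)+\sum_{i<n}H_{ii}.
\]
Since $b_n$ is independent of $R_{\{n\}}$, Jensen's inequality gives
\[
\lambda/\bar\nu\le\EE[\lambda/H_{nn}]=\lambda+\EE\tr R_{\{n\}}\le\lambda+d-(n-1)(1-\bar\nu).
\]
The left side is strictly decreasing in $\bar\nu$, the right side is nondecreasing, and they agree at $\nu$.
Hence $\bar\nu\ge\nu$.

For the tail bound, let $k=\lfloor\delta n\nu\rfloor$ and
\[
U=\binom nk^{-1}\sum_{|K|=k}\ \prod_{i\in K}\frac{\lambda+b_i^\top R_Kb_i}{\lambda+\tr R_K}.
\]
Given $R_K$, the factors of the product are independent with mean one, so $\EE U=1$.
On the event $N\le(1-\delta)n\nu$, Equations~\eqref{eq:schur} and~\eqref{eq:param} bound each denominator by $\lambda+d-n+n\nu\le\lambda/\nu$.
Each numerator is at least $\lambda/H_{ii}$.
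On this event, two applications of the AM--GM inequality give
\[
U\ge\prod_{i=1}^n\Big(\frac{\nu}{H_{ii}}\Big)^{k/n}\ge\Big(\frac{n\nu}N\Big)^k\ge(1-\delta)^{-k}.
\]
By Markov's inequality, the event has probability at most $(1-\delta)^k\le e^{\delta-\delta^2n\nu}$.
\end{proof}

To handle the noise, we use the Gaussian Brascamp--Lieb inequality in the form of~\cite[Theorem 1(i)]{cdp}.
It states that if $\xi$ is a centered Gaussian vector with covariance $C\preceq\operatorname{diag}(p_1C_{11},\dots,p_nC_{nn})$, then all measurable $f_i\ge0$ satisfy
\begin{equation}\label{eq:BL}
\EE\prod_if_i(\xi_i)\le\prod_i\big(\EE f_i(\xi_i)^{p_i}\big)^{1/p_i}.
\end{equation}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:fourth}, for $0<\delta<1$,
\[
\Pr\big[W^\top HW\le(1-\delta)\sigma^2N\ \big|\ X_1,\dots,X_n\big]\le e^{-\delta^2N/(16\kappa)}.
\]
\end{lemma}

\begin{proof}
Condition on the covariates, and scale so that $\sigma=1$.
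Let $\phi_i$ be the characteristic function of $W_i$.
If $W_i'$ is an independent copy of $W_i$, then $W_i-W_i'$ has second moment at least $2$ and fourth moment at most $8\kappa$.
Hence
\[
|\phi_i(x)|^2=\EE\cos\big(x(W_i-W_i')\big)\le1-\psi(x),\qquad\psi(x):=\max(x^2-\kappa x^4/3,\,0).
\]
For $p\ge1$, it follows that
\[
|\phi_i(x)|^p\le e^{-p\psi(x)/2}\le1-\tfrac p2(x^2-\kappa x^4/3)+\tfrac{p^2}8x^4 .
\]
Let $s>0$, $\xi\sim\mathcal N(0,sH)$ and $p_i=1/H_{ii}\ge1$.
Since $\xi_i$ has variance $s/p_i$ and $\kappa\ge1$,
\[
\EE|\phi_i(\xi_i)|^{p_i}\le1-\frac s2+\frac{\kappa s^2}{2p_i}+\frac{3s^2}8\le e^{-s/2+\kappa s^2}.
\]
As $sH\preceq sI$, inequality~\eqref{eq:BL} applies and gives
\[
\EE e^{-sW^\top HW/2}=\EE\prod_i\phi_i(\xi_i)\le\EE\prod_i|\phi_i(\xi_i)|\le e^{(-s/2+\kappa s^2)N}.
\]
Markov's inequality with $s=\delta/(4\kappa)$ completes the proof.
\end{proof}

Applying Lemmas~\ref{lem:trace} and~\ref{lem:noise} with $\delta=\epsilon/2$, we obtain
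\begin{equation}\label{eq:combined}
\Pr\big[W^\top HW\ge(1-\epsilon)\sigma^2n\nu\big]\ge1-3e^{-\epsilon^2n\nu/(128\kappa)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We may assume that $\tau>0$, since at $\tau=0$ part 1 follows by continuity and part 2 is vacuous.
Under Assumption~\ref{as:var} we have $\EE_W[W^\top HW]\ge\sigma^2N$.
By~\eqref{eq:ridge} and Lemma~\ref{lem:trace}, the estimator in part 1 has $\EE\,\test\ge\sigma^2\Phi(y)$, where
\[
\Phi(y):=\frac{n(\nu-\tau)}\lambda=\frac{ny(1-\tau-\tau y)}{d+my}.
\]
Likewise, on the event in~\eqref{eq:combined}, every $\alpha$ in part 2 has $\test\ge(1-\epsilon)\sigma^2\Phi(y)$.

Put $p=\sqrt{d\tau}$ and $q=\sqrt{d-(n-1)(1-\tau)}$, so that $q^2-p^2=(1-\tau)m$.
We take
\[
y_\tau=\frac{(1-\tau)d}{p(p+q)},\qquad\text{for which}\qquad
d+my_\tau=\frac{dq}p>0,\qquad1-\tau-\tau y_\tau=\frac{(1-\tau)q}{p+q}>0 .
\]
These identities give $\Phi(y_\tau)=T(\tau)$, $\Phi'(y_\tau)=0$ and $\nu>\tau$.
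Parts 1 and 2 follow.

The lower bound in part 3 follows from part 2, applied at $\tau/(1-\epsilon)$ with $\epsilon$ arbitrarily small.
For the upper bound, consider the concave function
\[
g_n(\eta)=\min_\alpha\{\test(\alpha)+\eta(\train(\alpha)-\tau\sigma^2)\},\qquad\eta>0 .
\]
By~\eqref{eq:ridge} with $\lambda=n/\eta$, it equals $\eta(W^\top HW/n-\tau\sigma^2)$.
Given the covariates, $W^\top HW/n$ has mean $\sigma^2N/n$ and variance at most $2\sigma^4/n$.
By the Marchenko--Pastur theorem~\cite{bs}, $N/n\to\nu(\eta)=\int(1+\eta x)^{-1}d\mu(x)$, where $\mu$ is the limiting spectral law of $G/n$, and $\nu(\eta)$ is the positive root of $1/\nu=1+\eta(\gamma-1+\nu)$.
So $g_n(\eta)$ converges in probability to the strictly concave function
\[
g(\eta)=\sigma^2\eta(\nu(\eta)-\tau)=\sigma^2\,\frac{y(1-\tau-\tau y)}{\gamma+(\gamma-1)y},\qquad y=\frac1{\nu(\eta)}-1 .
\]
This is the limit of $\sigma^2\Phi$.
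It is stationary at $y=\lim y_\tau$, so its unique maximum is $\sigma^2\lim T(\tau)$.

For concave functions, pointwise convergence in probability is uniform on compact sets~\cite{pollard}.
With probability tending to one, $g_n$ therefore has a maximizer $\eta_n>0$, and $g_n(\eta_n)\to\max g$ in probability.
The equation $g_n'(\eta_n)=0$ says that the minimizing $\alpha$ has training MSE exactly $\tau\sigma^2$.
Its test MSE is then $g_n(\eta_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Take $y=d/(\epsilon m)$ in~\eqref{eq:param}.
Then $n\nu\ge\epsilon r/2$ and $n\nu/\lambda=n/((1+\epsilon)m)$.
By~\eqref{eq:ridge} we have $\lambda\ideal\ge W^\top HW$, and~\eqref{eq:combined} gives the claim.
\end{proof}

\section{When interpolation can be harmless}\label{sec:harmless}

The matching upper bound in~\cite{mvss} requires independent sub-Gaussian entries.
For exact interpolation, some restriction is unavoidable.
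For example, let $b_i$ be $\sqrt d$ times a uniformly random coordinate vector, with $2\le n\le d$.
The expected number of repeated rows is of order $n^2/d$, and a single repetition prevents an exact fit to Gaussian noise.

If a vanishing fraction of the points may be left out, there is a complete answer.
It depends only on the \emph{leverage}
\[
\ell:=a(X)^\top\Sigma^{-1}a(X),\qquad\EE\ell=d .
\]
Let $\ideal(J)$ be the least test MSE of a predictor that fits the points in $J\subseteq[n]$ exactly, and let $\ideal_k=\min_{|J|\ge n-k}\ideal(J)$.

\begin{theorem}\label{thm:harmless}
Consider the well-specified model.
In parts 2 and 3, $\sigma$ is fixed, the feature family may depend on $n$, and limits are in probability as $n\to\infty$.
\begin{enumerate}
\item Let $\lambda>0$ and $\rho=\EE\frac{\lambda+n}{\lambda+n+\ell}$. One can draw a set $J$, using only the features, such that
\[
\EE[n-|J|]\le n\rho,\qquad\EE\,\ideal(J)\le\sigma^2n\rho/\lambda .
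\]
\item We have $\ideal_k\to0$ for some sequence $k=o(n)$ if and only if $\ell/n\to\infty$.
\item Suppose that $d/n\to\infty$. For every sequence $k=o(n)$ we have $\ideal_k\ge(1-o(1))\sigma^2n/d$. We have $\ideal_k=(1+o(1))\sigma^2n/d$ for some sequence $k=o(n)$ if and only if $\ell/d\to1$.
\end{enumerate}
\end{theorem}

The boundedness assumption of~\cite{mvss} reads $\ell\le d$, which forces $\ell=d$ almost surely.
For $d/n\to\infty$, every family in that class therefore attains the Gaussian price on all but $o(n)$ points.
Taking $\lambda=n$ in part 1 leaves out at most $2n^2/d$ points on average.
The example above shows that this order is optimal.

\begin{proof}
\emph{Part 1.}
As in~\cite{mdk,sfs}, draw $J$ with probability $\lambda^{n-|J|}\det G_J/D(\lambda)$, where $D(\lambda)=\det(G+\lambda I)$.
Given the features, the mean of $n-|J|$ is $\lambda D'(\lambda)/D(\lambda)=N$.
The matrix $G_J$ is invertible almost surely, and
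\[
\EE_W\ideal(J)=\sigma^2\tr G_J^{-1}=\sigma^2\sum_{i\in J}\frac{\det G_{J\setminus\{i\}}}{\det G_J}.
\]
The average of this quantity over $J$ is at most
\[
\frac{\sigma^2}{D(\lambda)}\sum_{J'\subseteq[n]}(n-|J'|)\lambda^{n-|J'|-1}\det G_{J'}=\frac{\sigma^2N}\lambda .
\]
It remains to show that $\EE H_{nn}\le\rho$.
If $b_n\ne0$, put $\theta=b_n/\|b_n\|_2$ and $Q=\lambda+\sum_{i<n}\langle b_i,\theta\rangle^2$.
The Cauchy--Schwarz inequality gives $\theta^\top R_{\{n\}}\theta\ge\lambda/Q$, so $H_{nn}\le Q/(Q+\|b_n\|_2^2)$ by~\eqref{eq:schur}.
This bound is concave and increasing in $Q$, and $\EE[Q\mid b_n]\le\lambda+n$.
Hence $\EE[H_{nn}\mid b_n]\le\frac{\lambda+n}{\lambda+n+\|b_n\|_2^2}$, which is also true when $b_n=0$.

\emph{A converse in terms of leverage.}
Take $\lambda=s$ in~\eqref{eq:schur}.
By Hadamard's inequality,
\[
\frac{\det G}{\det(G+sI)}=\det(I-H)\le\prod_i(1-H_{ii})\le\prod_i\Big(1-\frac s{s+\|b_i\|_2^2}\Big).
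\]
Apply this and~\eqref{eq:laplace} to each subsample of size $n-k$.
Jensen's inequality, Markov's inequality and a union bound give, for all $s,t>0$,
\begin{equation}\label{eq:leverage}
\Pr[\ideal_k\le t\sigma^2]\le\binom nk\exp\Big(\frac{st}2-\frac{n-k}2\,\EE\frac s{s+\ell}\Big).
\end{equation}
Recall that $\binom nk=e^{o(n)}$ when $k=o(n)$.

\emph{Part 2.}
If $\ell/n\to\infty$, take $\lambda=n$ in part 1.
Then $\rho\to0$, and $k=\lfloor n\sqrt\rho\rfloor$ works by Markov's inequality.
Otherwise, there are $C,c>0$ such that $\Pr[\ell\le Cn]\ge c$ along a subsequence.
With $s=Cn$ and $t=c/(4C)$, the bound~\eqref{eq:leverage} is at most $e^{-cn/8+o(n)}$ along it.
So $\ideal_k$ does not tend to zero.

\emph{Part 3.}
The lower bound follows from Corollary~\ref{cor:price} and a union bound over subsamples of size $n-k$, for which $r=(1-o(1))n$.

Suppose that $L:=\ell/d\to1$.
For fixed $\delta>0$ and $\lambda=\delta d$, we have $\rho\to\delta/(1+\delta)$.
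We can therefore let $\delta\to0$ so slowly that $\rho\le\delta$ for all large $n$.
Take $J$ from part 1, and put $k=\lfloor n\sqrt\delta\rfloor$ and $S=\ideal(J)\,d/(\sigma^2n)$.
With probability tending to one, $\ideal_k\le\ideal(J)$.
The lower bound then gives $\EE(1-S)_+\to0$.
Since $\EE S\le1$, it follows that $S\to1$, and hence that $\ideal_k\,d/(\sigma^2n)\to1$.

If $L$ does not tend to $1$, there is $c\in(0,1)$ such that $\EE\frac{(L-1)^2}{4(L+1)}\ge2c$ along a subsequence.
Since $\EE L=1$,
\[
\EE\frac1{L+c}=\frac1{1+c}+\EE\frac{(L-1)^2}{(1+c)^2(L+c)}\ge1+c .
\]
With $s=cd$ and $t=(1+c/2)n/d$, the bound~\eqref{eq:leverage} is at most $e^{-c^2n/4+o(n)}$ along this subsequence.
So the price $\sigma^2n/d$ is not attained.
\end{proof}

\section{Conclusions}

\begin{enumerate}
\item The Gaussian price $\sigma^2n/(d-n+1)$ is a lower bound for every feature family on typical training sets. Dependence and heavy tails cannot make cheap interpolation substantially more likely, even far into the tail.
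\item The Gaussian trade-off between training and test error is likewise a universal lower bound, on both sides of the interpolation threshold.
\item A large number of features does not by itself make interpolation harmless. Once $o(n)$ points may be left out, the exact requirement is that the typical leverage be much larger than $n$.
\end{enumerate}

\subsection{Future Directions}

Theorem~\ref{thm:main} determines the largest possible value of $\Pr[\ideal\le t\sigma^2]$ only up to the factor $20(1+\Lambda(t))$, and we have not identified an exact maximizer.
We do not claim that the probability exponents in Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:noise} are optimal.
A natural step towards sharp exponents for approximate fits would be to decide whether Lemma~\ref{lem:ratio} extends to
\[
\EE\,\frac{\det(G+\lambda I)}{\det(G+sI)}\le\frac{F(\lambda)}{F(s)},\qquad0<\lambda<s .
\]

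\end{document}
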